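# Learning Control Lyapunov Functions from a Demonstrator That Is Correct Only on an Unknown Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of control Lyapunov functions (CLFs) from counterexamples and demonstrations. Consider a linear template with $r$ coefficients bounded by $\Delta$. Ravanbakhsh and Sankaranarayanan showed that $O(r\log(\Delta/\delta))$ iterations suffice if all functions in some $\delta$-ball of the template decrease along the demonstrator *throughout a region given in advance*. We require each of these functions to decrease only on *its own sublevel set*, which must cover the initial states and lie in the safe set. Elsewhere the demonstrator is arbitrary. This hypothesis is not convex. Nevertheless, in $O(r^2\log^2(2r\Delta/\delta))$ iterations our learner either proves that it fails, or finds a function that is a CLF on a safe sublevel set covering all initial states. The output is a locally Lipschitz function assembled from polynomially many template functions.

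We also prove two lower bounds for deterministic learners with black-box access to the plant, with $\Delta=1$. Learners whose candidates stay in the template can need $\Omega(1/\delta)$ iterations. For $r\ge6$ and small $\delta$, learners with arbitrary locally Lipschitz candidates can need $\Omega(r\log^2(1/\delta))$ iterations, so our dependence on $\delta$ is optimal. All these bounds count iterations. We do not show that the learner runs in polynomial time.

## 1 Introduction

We give a scheme for learning a control Lyapunov function from a demonstrator whose region of competence is unknown. A CLF reduces stabilization to a choice, at each state, of an input that decreases a scalar function [2, 3]. Its sublevel sets then certify that the system remains safe on its way to the equilibrium.

Ravanbakhsh and Sankaranarayanan [1] search for a CLF with three components. A *learner* proposes a candidate, a *verifier* returns a state at which the candidate fails, and a *demonstrator* supplies an input for that state. Each demonstration gives a linear constraint on the unknown coefficients. Their main result [1, Theorems 5 and 6] is that, within $r\log(\Delta/\delta)/\log(9/8)$ iterations, the loop finds a CLF or proves that no template function is $\delta$-robustly compatible with the demonstrator.

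However, compatibility there means decrease at every state of a prescribed region. A model predictive controller typically works only in some basin of unknown shape. If the prescribed region contains one spurious equilibrium of the demonstrator, then no function is compatible. A Lyapunov argument needs much less, namely decrease on one sublevel set. But under this weaker hypothesis a demonstration gives only a disjunction: either the unknown function decreases there, or the state is outside its sublevel set. The cutting-plane argument of [1] no longer applies.

In this article, we show that the weaker hypothesis is enough. Put $L=r\log_2(4\sqrt r\,\Delta/\delta)$.

| Decrease is assumed on | Candidates | Iterations |
|---|---|---|
| a prescribed region | template | $O(L)$, by [1] |
| the unknown sublevel set | locally Lipschitz | at most $420L^2$ (Theorem 1) |
| the unknown sublevel set | template | $\Omega(1/\delta)$ for $r=2$ (Theorem 3) |
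| the unknown sublevel set | locally Lipschitz | $\Omega(r\log^2(1/\delta))$ for $r\ge6$ and small $\delta$ (Theorem 4) |

The last two rows are worst-case bounds for deterministic black-box learners with $\Delta=1$. Theorem 1 loses no approximation factor in the initial set, and it puts no limit on the number of misleading demonstrations.

The main step is Theorem 2. Take a finite *committee* of template functions, each of which may object to an input that fails to decrease it within its own sublevel set. If at every state some input draws objections from less than a $1/(300L)$ fraction of the committee, then the committee defines a CLF. No single member has to be a CLF.

### 1.1 Illustrative Example: A Narrow Basin

Let $\xi\in\mathbb R^2$ be the state $x$ rotated by an unknown angle. Let $\kappa\ge2$, and suppose the demonstrator produces the closed loop
$$
\dot\xi=(1-\xi_2^2/4)\,(-\xi_1+\kappa\xi_2,\;-\xi_2).
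$$
The initial set is the unit disc, and the safe set is the disc of radius $2\kappa$.

The lines $\xi_2=\pm2$ consist of equilibria, so no function decreases throughout the safe set. Prescribing a smaller connected region requires knowing the angle to within $O(1/\kappa)$. Indeed, the region must lie between these lines and contain the trajectory from $\xi=(0,1)$, which reaches $\xi_1=\kappa/e$.

Now take $V^*=(\xi_1^2/\kappa^2+\xi_2^2)/2$ in the template $(x_1^2,\sqrt2x_1x_2,x_2^2)$. Its derivative along the linear field $(-\xi_1+\kappa\xi_2,-\xi_2)$ is at most $-V^*$. Moving its coefficients by $\delta=1/(8\kappa^2)$ changes its value by at most $V^*/4$, and this derivative by at most $7V^*/8$. Each perturbed function $V$ therefore decreases on $\{V\le1\}\setminus\{0\}$. The set $\{V\le 1\}$ covers the initial set and lies between the two lines, inside the safe set. Theorem 1 gives a CLF in $O(\log^2\kappa)$ iterations.

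## 2 Background

### 2.1 Problem Statement

The plant is $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u\in U\subseteq\mathbb R^m$. As in [1], $f$ is smooth and affine in $u$, $U$ is a polyhedron containing $0$, and $f(0,0)=0$. We are given a compact safe set $S$ with $0$ in its interior, and an initial set $I\subseteq S$. Norms are Euclidean unless marked otherwise, and $\mathcal B_\delta(c)$ is the closed ball of radius $\delta$ about $c$.

For a locally Lipschitz function $V$, let $\partial V$ be Clarke's generalized gradient [4], and put
$$V^\circ(x;v)=\max_{p\in\partial V(x)}p\cdot v .$$
If $V$ is $C^1$, this is $\nabla V(x)\cdot v$.

**Definition 1 (Regional CLF).** A locally Lipschitz function $V:\mathbb R^n\to\mathbb R$ is a *regional CLF* if:

- **(R1)** $V(0)=0$ and $V>0$ on $S\setminus\{0\}$;
- **(R2)** $V<1$ on $I$;
- **(R3)** $V>1$ on $\partial S$;
- **(R4)** for each $x\in S\setminus\{0\}$ with $V(x)\le1$, some $u\in U$ satisfies $V^\circ(x;f(x,u))<0$.

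A *counterexample* is a state at which one of these conditions fails.

A regional CLF yields a controller by the usual argument [2]. Let $\Omega=\{x\in S:V(x)\le1\}$. Since $V^\circ$ is upper semicontinuous, an input given by (R4) works on a neighborhood of $x$. Since $V^\circ$ is convex in $v$, a partition of unity combines these inputs into a feedback that is smooth away from the origin and decreases $V$ on $\Omega\setminus\{0\}$. Trajectories from $I$ then stay in $\Omega$ and converge to the origin.

### 2.2 Templates and Compatibility

Fix a $C^1$ map $g:\mathbb R^n\to\mathbb R^r$ with $g(0)=0$. The template consists of the functions $V_c(x)=c\cdot g(x)$. The search box is $C=[-\Delta,\Delta]^r$, and $0<\delta\le\Delta$. We write
$$a(x,u)=Dg(x)\,f(x,u),$$
so that the derivative of $V_c$ under the input $u$ is $c\cdot a(x,u)$. The demonstrator is an arbitrary function $\mathcal D:S\to U$.

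**Definition 2 (Regional Compatibility).** A vector $c$ is *regionally compatible* with $\mathcal D$ if $V_c$ satisfies (R1)–(R3) and, for all $x\in S\setminus\{0\}$,
$$
V_c(x)\le1\quad\Longrightarrow\quad c\cdot a(x,\mathcal D(x))<0. \tag{1}
$$
A vector $c^*\in C$ is a *$\delta$-robust target* if every vector in $\mathcal B_\delta(c^*)$ is regionally compatible.

Conditions (R1)–(R3) are linear in $c$, and conditions of this kind are treated in [1, Section 6]. For the present problem, the hypothesis of [1] is Definition 2 with the premise of (1) deleted.

## 3 Formal Learning Framework

We use the constants
$$
R=\sqrt r\,\Delta,\qquad L=r\log_2\frac{4R}{\delta},\qquad
\varepsilon=\frac{\delta}{3R},\qquad \rho=\frac{\delta^2}{6R},\qquad \eta=\frac1{300L}.
$$
Note that $L\ge2$, and that $\|c\|\le R$ on $C$.

**Definition 3 (Refutation).** A pair $(x,u)\in(S\setminus\{0\})\times U$ *refutes* $c$ if at least one of the following holds:

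- **(F1)** $V_c(x)\le\rho\|g(x)\|$;
- **(F2)** $x\in I$ and $V_c(x)>1-\varepsilon$;
- **(F3)** $x\in\partial S$ and $V_c(x)\le1$;
- **(F4)** $V_c(x)<1$ and $c\cdot a(x,u)\ge-\rho\|a(x,u)\|$.

The vectors refuted by one pair form a set $H_1\cup H_2\cup H_3\cup(H_4\cap H_5)$. Here each $H_i$ is an open or closed half-space, possibly empty or all of $\mathbb R^r$. Let $\mathcal R$ be the family of all sets of this form.

**Definition 4 (Committee).** A *committee* is a list $c_1,\dots,c_k\in C$, with repetitions allowed. It *approves* $u$ at $x$ if $(x,u)$ refutes fewer than $\eta k$ members. It *represents* a finite set $C'\subset C$ if every set in $\mathcal R$ that contains at least $\eta k$ members contains at least $\eta|C'|/2$ points of $C'$.

Divide $C$ into $\lceil2R/\delta\rceil^r$ equal cubes, and let $C_0$ be the set of their centers. Then $|C_0|\le2^L$, and every point of $C$ is within $\delta/2$ of $C_0$. Iteration $j=1,2,\dots$ has three steps.

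1. **FindCandidate.** If $C_{j-1}$ is empty, declare failure. Otherwise choose a committee that represents $C_{j-1}$, and form its function $V$ by Eq. (3) below.
2. **Verify.** If $V$ is a regional CLF, return it. Otherwise receive an arbitrary counterexample $x_j$.
3. **Update.** Obtain $u_j=\mathcal D(x_j)$. Let $C_j$ consist of the points of $C_{j-1}$ that are not refuted by $(x_j,u_j)$.

The learner uses the plant only through the vectors $a(x_j,u_j)$.

**Theorem 1.** *For every plant, template and demonstrator as in Section 2, the procedure stops within $420L^2$ iterations. It either returns a regional CLF, or declares failure, in which case no $\delta$-robust target exists. Each iteration uses at most one verifier call and one demonstration. Committees of size $O(rL\log L)$ suffice.*

The proof occupies the next section. Running the learner of [1] alongside ours at most doubles either iteration count. The combination retains the guarantee of [1] whenever its stronger hypothesis holds.

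## 4 Learner

### 4.1 From a Committee to a Candidate

The average of the members is a poor candidate. A few members that increase quickly can outweigh many that decrease slowly, and nothing is known about the derivative of a member with $V_{c_i}(x)>1$.

We consider instead the points $c_i/(1-V_{c_i}(x))$, which move to infinity as $x$ leaves the corresponding sublevel sets. We then look for a small ellipsoid that contains many of these points. Only points near its boundary will affect the derivative of the candidate, and each will have bounded influence.

Define
$$
\chi(t)=\begin{cases}1&t\le1,\\(2-t)^2(2t-1)&1\le t\le2,\\0&2\le t\le\infty.\end{cases}
$$
This function is $C^1$, and $-3/2\le\chi'\le0$. Put $\Lambda=6L$, so that $\eta=1/(50\Lambda)$.

Fix a committee $c_1,\dots,c_k$. For $y\in\mathbb R^r$ and a symmetric positive definite $r\times r$ matrix $M$, set
$$
Q_i=3\Big(\mathrm{Id}+\frac{c_ic_i^T}{\rho^2}\Big),\qquad s_i=1-c_i\cdot y,\qquad
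t_i=\begin{cases}\operatorname{tr}(MQ_i)/s_i^2&s_i>0,\\ \infty&s_i\le0.\end{cases}
$$
Let
$$
h(y,M)=\frac1k\sum_{i=1}^k\chi(t_i),\qquad F(y,M)=(\det M)^{1/\Lambda}\,h(y,M). \tag{2}
$$
Since $\operatorname{tr}(MQ_i)>0$, the $i$-th term vanishes near every point $(y,M)$ with $s_i=0$. Thus $F$ is $C^1$ in $(y,M)$.

The set
$$\mathcal M=\{M\succ0:\ \operatorname{tr}M\le1,\ \det M\ge8^{-\Lambda}\}$$
is compact. The committee's candidate is
$$
V(x)=\frac{W(0)-W(g(x))}{W(0)-1/4},\qquad\text{where}\quad W(y)=\max_{M\in\mathcal M}F(y,M). \tag{3}
$$

**Lemma 1.** *If at least $\theta k$ members satisfy $c_i\cdot y\le1-\varepsilon$, then $W(y)\ge\theta/2$. In particular, $W(0)\ge1/2$.*

*Proof.* Let $M_0=(\delta/(4R))^6\,\mathrm{Id}$. Then $\operatorname{tr}M_0<1$ and $\det M_0=2^{-\Lambda}$, so $M_0\in\mathcal M$. Since $r\le R^2/\rho^2$,
$$\operatorname{tr}Q_i\le\frac{6R^2}{\rho^2}=\frac{216R^4}{\delta^4},\qquad\text{and so}\qquad
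\operatorname{tr}(M_0Q_i)\le\frac{216\,\delta^2}{4096R^2}\le\varepsilon^2 .$$
Every member with $s_i\ge\varepsilon$ therefore has $\chi(t_i)=1$ at $M_0$. This gives $F(y,M_0)\ge\theta/2$. ∎

Hence $V$ is well defined and $V(0)=0$. Moreover, $V(x)\le1$ if and only if $W(g(x))\ge1/4$.

We use Clarke's theorem on maxima [4, Theorem 2.1] in the following form. Suppose a function of $x$ and a parameter is continuous together with its $x$-gradient, and the parameter ranges over a compact set. Then the maximum over the parameter is locally Lipschitz in $x$, and its generalized gradient is the convex hull of the gradients at the maximizing parameters. It follows that $V$ is locally Lipschitz and that
$$
V^\circ(x;f(x,u))=\max_M\ \frac{-\nabla_yF(g(x),M)\cdot a(x,u)}{W(0)-1/4}, \tag{4}
$$
where $M$ ranges over the compact set of maximizers of $F(g(x),\cdot)$.

**Lemma 2.** *Let $y,a\in\mathbb R^r$ with $W(y)\ge1/4$, and let $M$ maximize $F(y,\cdot)$ over $\mathcal M$. Say that member $i$ dissents if*
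$$
c_i\cdot y<0,\qquad\text{or}\qquad c_i\cdot y<1\ \text{ and }\ c_i\cdot a\ge-\rho\|a\|.
$$
*If fewer than $\eta k$ members dissent, then $\nabla_yF(y,M)\cdot a>0$.*

*Proof.* We first show that $M$ is interior to $\mathcal M$. Both factors of $F$ in (2) are at most $1$, so
$$h\ge1/4,\qquad \det M\ge4^{-\Lambda}>8^{-\Lambda}.$$
At least $k/4$ members therefore have $t_i<2$. As $\eta<1/4$, one of them does not dissent. This member has $0<s_i\le1$, so
$$3\operatorname{tr}M\le\operatorname{tr}(MQ_i)=t_is_i^2<2 .$$
Thus neither constraint of $\mathcal M$ is active. The same member has $c_i\cdot a<0$, so $a\ne0$.

Let $A=\{i:1<t_i<2\}$. Members outside $A$ contribute nothing to the derivatives of $F$. For $i\in A$, put
$$
\lambda_i=-\frac{\Lambda\chi'(t_i)}{kh}\in\Big[0,\frac{6\Lambda}k\Big].
$$
The derivative of $\log F$ with respect to $M$ vanishes, which gives
$$
\sum_{i\in A}\lambda_i\frac{Q_i}{s_i^2}=M^{-1}. \tag{5}
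$$

The statement is invariant under positive scaling of $a$, so assume $a^TM^{-1}a=1$. Then $aa^T\preceq M$. For $i\in A$, define
$$
\zeta_i=\frac{\sqrt{a^TQ_ia}}{s_i},\qquad \beta_i=-\frac{\sqrt3\;c_i\cdot a}{\rho\,s_i}.
$$
From (5), from $aa^T\preceq M$, and from the definition of $Q_i$, respectively, we obtain
$$
\sum_{i\in A}\lambda_i\zeta_i^2=1,\qquad \zeta_i^2\le t_i<2,\qquad
\zeta_i^2=\beta_i^2+\frac{3\|a\|^2}{s_i^2}. \tag{6}
$$
The derivative of $t_i$ in the direction $a$ is $2t_i(c_i\cdot a)/s_i$. Hence
$$
\nabla_y\log F\cdot a=\frac{2\rho}{\sqrt3\,\Lambda}\sum_{i\in A}\lambda_it_i\beta_i . \tag{7}
$$

We bound the terms of this sum using (6).

- If $i\in A$ does not dissent, then $\beta_i>\sqrt3\|a\|/s_i$. So $\beta_i\ge\zeta_i/\sqrt2\ge\zeta_i^2/2$. As $t_i>1$, we get $t_i\beta_i\ge\zeta_i^2/2$.
- If $i\in A$ dissents, then $|\beta_i|\le\zeta_i<\sqrt2$. So $t_i\beta_i\ge-2\sqrt2\ge\zeta_i^2/2-4$.

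Consequently,
$$
\sum_{i\in A}\lambda_it_i\beta_i\ \ge\ \frac12-4\cdot\eta k\cdot\frac{6\Lambda}{k}\ =\ \frac12-\frac{24}{50}\ >\ 0 .
$$
Eq. (7) completes the proof. ∎

**Theorem 2.** *Suppose a committee approves $u\in U$ at $x\in S\setminus\{0\}$. Then its candidate $V$ has the following properties:*

1. *$V(x)>0$;*
2. *$V(x)<1$ if $x\in I$;*
3. *$V(x)>1$ if $x\in\partial S$;*
4. *$V^\circ(x;f(x,u))<0$ if $V(x)\le1$.*

*In particular, the committee approves no input at a counterexample to $V$.*

*Proof.* 1) Suppose $V(x)\le0$, that is, $W(g(x))\ge W(0)$. Then $\tau\mapsto W(\tau g(x))$ attains its maximum over $[0,1]$ at some $\tau^*>0$, and this maximum is at least $1/2$. Apply Lemma 2 with $y=\tau^*g(x)$ and $a=-g(x)$. Every dissenting member satisfies (F1), so fewer than $\eta k$ dissent. For a maximizer $M$ at $y$ and small $\theta>0$, the lemma gives
$$W((\tau^*-\theta)g(x))\ge F(y+\theta a,M)>F(y,M)=W(\tau^*g(x)).$$
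This contradicts the choice of $\tau^*$.

2) By (F2), more than $(1-\eta)k$ members have $V_{c_i}(x)\le1-\varepsilon$. Lemma 1 gives $W(g(x))\ge(1-\eta)/2>1/4$.

3) By (F3), fewer than $\eta k$ members have $s_i>0$ at $y=g(x)$. So $W(g(x))<\eta<1/4$.

4) Apply Lemma 2 with $y=g(x)$ and $a=a(x,u)$. Every dissenting member satisfies (F1) or (F4). Thus $\nabla_yF(y,M)\cdot a>0$ for every maximizer $M$, and Eq. (4) gives the claim. ∎

### 4.2 Termination

We next check that the updates never discard a grid point close to a target.

**Lemma 3.** *Let $c^*$ be a $\delta$-robust target, and let $\hat c\in C$ satisfy $\|\hat c-c^*\|\le\delta/2$. Then no pair $(x,\mathcal D(x))$ refutes $\hat c$.*

*Proof.* Every vector in $B=\mathcal B_{\delta/2}(\hat c)$ is regionally compatible. Fix $x\in S\setminus\{0\}$. Minimizing $V_c(x)$ over $c\in B$ and using (R1) gives
$$V_{\hat c}(x)>\tfrac\delta2\|g(x)\|. \tag{8}$$
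Since $\rho\le\delta/2$, this excludes (F1).

The vector $(1+\delta/(2R))\hat c$ lies in $B$. So, if $x\in I$, then
$$V_{\hat c}(x)<1-\frac{\delta}{2R+\delta}\le1-\varepsilon .$$
This excludes (F2). Condition (R3) for $\hat c$ excludes (F3).

For (F4), suppose $V_{\hat c}(x)<1$, and let $a=a(x,\mathcal D(x))$. By (1), $a\ne0$. Put
$$c'=\frac{\hat c+\rho\,a/\|a\|}{1+2\rho/\delta}.$$
Then $\|c'-\hat c\|\le\rho+2\rho R/\delta\le3\rho R/\delta=\delta/2$, so $c'\in B$. By (8), $V_{c'}(x)\le V_{\hat c}(x)<1$. Applying (1) to $c'$ gives $c'\cdot a<0$, which means $\hat c\cdot a<-\rho\|a\|$. ∎

Small representative committees exist by the following standard consequence of the theorem on relative approximations [5, 6].

*There is an absolute constant $K$ with this property. Let a family of subsets of a finite set $X$ have VC dimension at most $d\ge1$, and let $0<\eta,q\le1/2$. Draw*
$$k\ge K\eta^{-1}\big(d\log(1/\eta)+\log(1/q)\big)$$
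*independent uniform points of $X$. With probability at least $1-q$, every set in the family that contains at least $\eta k$ of them has at least $\eta|X|/2$ elements.*

Half-spaces in $\mathbb R^r$ have VC dimension $r+1$. By Sauer's lemma, a fixed Boolean combination of five half-spaces has VC dimension $O(r)$. Every nonempty finite subset of $C$ is therefore represented by a committee of size $O(rL\log L)$.

*Proof of Theorem 1.* Suppose iteration $j$ produces a counterexample $x_j$. It is nonzero, because $V(0)=0$ and $0\notin\partial S$. By Theorem 2, the committee does not approve $u_j$ at $x_j$. So $(x_j,u_j)$ refutes at least $\eta k$ members. Since the committee represents $C_{j-1}$,
$$|C_j|\le(1-\eta/2)\,|C_{j-1}|,\qquad\text{and hence}\qquad |C_j|\le2^Le^{-j/(600L)}.$$
The last quantity is less than $1$ for $j>600(\ln2)L^2$. As $600\ln2<416$ and $L\ge2$, the procedure stops within $420L^2$ iterations.

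A returned function has passed the verifier, so it is a regional CLF. If a $\delta$-robust target exists, then some point of $C_0$ is within $\delta/2$ of it. By Lemma 3, this point belongs to every $C_j$, and failure is never declared. ∎

**Remark 1.** A representative committee can be found deterministically by exhaustive search. Alternatively, one can draw it at random with $q=1/(4200L^2)$. The size is still $O(rL\log L)$, and the iteration bound holds with probability at least $0.9$. Both possible outputs remain correct with certainty.

If $\delta$, $\Delta$ and the observed vectors are rational, then membership in $C_j$ is decidable in polynomial time. The draws can then be made in probabilistic polynomial time with an NP oracle [7].

## 5 Verifier

The candidate (3) involves a maximization over matrices. Neither the verifier nor the controller has to perform it.

**Corollary 1.** *Suppose a committee satisfies*
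$$
(\forall x\in S\setminus\{0\})\ (\exists u\in U)\quad\text{the committee approves $u$ at $x$}. \tag{9}
$$
*Then its candidate $V$ is a regional CLF, and every approved input decreases $V$ at states of $S\setminus\{0\}$ with $V\le1$. Theorem 1 remains true if the verifier checks (9) and, when (9) fails, returns a state with no approved input.*

*Proof.* The first two claims are Theorem 2. The proof of Theorem 1 uses only that accepted candidates are regional CLFs, and that $u_j$ is not approved at $x_j$. ∎

Suppose $f$ and $g$ are polynomial, and $S$, $\partial S$ and $I$ are given by polynomial inequalities. The norms in (F1) and (F4) can be removed by squaring. Approval then depends on the signs of $O(k)$ polynomials in $(x,u)$, together with those that describe the sets.

Thus (9) has $n+m$ quantified variables and the same quantifier pattern as the ordinary CLF condition. For fixed $n$ and $m$, Renegar's algorithm [8] decides it with a number of arithmetic operations polynomial in the number and degrees of these polynomials.

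## 6 Lower Bounds

Theorem 1 leaves the template, and its bound is quadratic in $\log(1/\delta)$. We now show that both features are necessary.

A *black-box learner* is deterministic and knows $g$, $I$, $S$, $\Delta$ and $\delta$. It may evaluate $f$ and $\mathcal D$ at any number of points, provided that this number is bounded in advance. It may also submit candidates to the verifier, which accepts regional CLFs and otherwise returns a counterexample of its own choosing. We count the submissions needed to obtain an acceptance.

Throughout this section,
$$n=r,\qquad g(x)=(x_1^2,\dots,x_r^2),\qquad I=[-1,1]^r,\qquad S=[-4\sqrt r,4\sqrt r]^r,\qquad \Delta=1 .$$
Our plants will not depend on $u$, and $\mathcal D\equiv0$.

Say that $c^*$ *tolerates* a state and velocity $(x,v)$ if one of the following holds:

- $V_c(x)>1$ for all $c\in\mathcal B_\delta(c^*)$;
- $\nabla V_c(x)\cdot v<0$ for all $c\in\mathcal B_\delta(c^*)$.

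**Lemma 4.** *Let $c^*\in C$, and suppose (R1)–(R3) hold throughout $\mathcal B_\delta(c^*)$. Suppose $c^*$ tolerates finitely many pairs $(x^{(j)},v^{(j)})$, whose states are distinct and nonzero. Let $Z$ be a finite set containing none of these states. Then $c^*$ is a $\delta$-robust target for some smooth plant with $f(x^{(j)})=v^{(j)}$ for all $j$, and $f(x)=-x$ on $Z$.*

*Proof.* Choose disjoint balls about the states $x^{(j)}$ that avoid $Z\cup\{0\}$. By compactness of $\mathcal B_\delta(c^*)$, we can take them so small that the strict inequality in the definition of tolerance persists on each ball.

Outside these balls, put $f(x)=-x$. This field decreases every positive definite quadratic form. Inside the $j$-th ball, use a smooth cutoff to take a convex combination of $-x$ and $v^{(j)}$ that equals $v^{(j)}$ at the center. On each ball, either the premise of (1) is false or both velocities decrease $V_c$. ∎

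The adversary proceeds as follows.

- It answers an evaluation at $x$ with $-x$, unless it has already assigned another velocity to $x$.
- It rejects a candidate that violates (R1)–(R3) without reference to the plant.
- For any other candidate, it picks a *fresh* state, meaning one not mentioned before, and assigns it a velocity that violates (R4).

By Lemma 4, these answers are consistent with a plant that has a $\delta$-robust target, as long as some suitable $c^*$ tolerates all assigned pairs.

### 6.1 Candidates from the Template

**Theorem 3.** *Let $r=2$ and $\delta\le1/100$. A black-box learner that submits only template functions needs at least $1/(80\delta)$ submissions on some plant that has a $\delta$-robust target.*

*Proof.* Put $\gamma=4\delta$ and $c(p)=(1-\gamma-p,\;p)$ for $p\in[1/4,1/2]$. Conditions (R1)–(R3) hold throughout each ball $\mathcal B_\delta(c(p))$.

A candidate $V_b$ that satisfies (R1) and (R2) has $b_1,b_2>0$ and $b_1+b_2<1$. Let $q=b_2/(b_1+b_2)$ and $z=(-q,1-q)$, so that $b\cdot z=0$. Choose a fresh state $x$ and a velocity $v$ with
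$$g(x)=(1,1)+\tau z\quad\text{for some }\tau\in[1/2,3/4],\qquad Dg(x)\,v=z .$$
Then $V_b(x)<1$ and $\nabla V_b(x)\cdot v=0$. So $x$ is a counterexample.

We have $\|z\|\le1$, $\|g(x)\|<3$ and $c(p)\cdot z=p-q(1-\gamma)$. There are two cases in which $c(p)$ tolerates $(x,v)$.

- If $c(p)\cdot z\le-\gamma$, then all derivatives over $\mathcal B_\delta(c(p))$ are at most $-\gamma+\delta<0$.
- If $c(p)\cdot z\ge4\gamma$, then all values over this ball are at least $1+\gamma-3\delta>1$.

Each submission therefore excludes an interval of parameters of length at most $5\gamma=20\delta$. Fewer than $1/(80\delta)$ such intervals cannot cover $[1/4,1/2]$. ∎

### 6.2 Arbitrary Candidates

Against a general candidate, the adversary draws a path that starts in $I$ and leaves the sublevel sets of all remaining targets. It arranges that only an $O(1/\log(1/\delta))$ fraction of these targets object at any one point of the path. The direction of the path comes from a classical Fourier argument for projections (see [24]), whose proof we include.

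**Lemma 5.** *Let $P$ be a random point of the unit ball of $\mathbb R^5$. Suppose that, for every $\sigma>0$, each ball of radius $\sigma$ has probability at most $\sigma^4$. Then there is a vector $e$ with $\|e\|\le10$ such that $e\cdot P$ has a density bounded by $2$.*

*Proof.* Let $\varphi$ be the characteristic function of $P$. Let $P'$ be an independent copy of $P$, and let $e$ be a standard Gaussian vector. For $t\ne0$,
$$
\mathbb E|\varphi(te)|^2=\mathbb E\exp\Big(-\frac{t^2\|P-P'\|^2}2\Big)
=\int_0^1\Pr\Big[\|P-P'\|^2<\frac{2\ln(1/\theta)}{t^2}\Big]\,d\theta
\le\int_0^1\frac{4\ln^2(1/\theta)}{t^4}\,d\theta=\frac8{t^4}.
$$
Hence
$$\mathbb E\int_{\mathbb R}|\varphi(te)|\,dt\le\int_{\mathbb R}\min(1,\sqrt8/t^2)\,dt<7 .$$
Also $\mathbb E\|e\|<3$. So some $e$ satisfies $\|e\|+\int|\varphi(te)|\,dt\le10$. By Fourier inversion, $e\cdot P$ has a density bounded by $10/(2\pi)<2$. ∎

**Theorem 4.** *There are absolute constants $\alpha,\delta_0>0$ with the following property. Let $r\ge6$ and $\delta\le\min(\delta_0,r^{-3})$. Every black-box learner, even one that submits arbitrary locally Lipschitz functions, needs at least $\alpha\,r\log^2(1/\delta)$ submissions on some plant that has a $\delta$-robust target.*

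*Proof.* Put
$$J=\Big\lfloor\log_8\frac1{24r^{3/2}\delta}\Big\rfloor,\qquad \gamma=\frac{8^{-J}}{12r}.$$
Then $J=\Theta(\log(1/\delta))$ and $\delta\le\gamma/(2\sqrt r)$. By the choice of $\delta_0$, we may assume that $J$ exceeds any given absolute constant.

*Targets.* For $p\in[0,1]^{r-1}$, define
$$c_i(p)=\frac{1+p_i}{4r}\quad(i<r),\qquad c_r(p)=1-\gamma-\sum_{i<r}c_i(p).$$
Every vector in $\mathcal B_\delta(c(p))$ has all coordinates at least $1/(8r)$ and coordinate sum less than $1$. It therefore satisfies (R1)–(R3).

For every affine function $s(p)$ there is a vector $y(s)$, depending affinely on $s$, such that
$$1-c(p)\cdot y(s)=s(p)\quad\text{for all }p. \tag{10}$$
Indeed, write $\gamma-s(p)=b_0+\sum_{i<r}b_ip_i$, and take $y(s)=\mathbf 1+z$ with
$$z_r=\frac{b_0-\sum_{i=1}^{r-1}b_i}{1-\gamma},\qquad z_i=z_r+4rb_i\quad(i<r).$$
Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients, we have
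$$\|y(s)-\mathbf 1\|_\infty\le6r\|s-\gamma\|_1. \tag{11}$$

*Potential.* Group the coordinates of $p$ into $\lfloor(r-1)/5\rfloor\ge r/10$ blocks of five, leaving any others unused. The adversary treats the blocks one after another. For the current block, it keeps a measurable set $G\subseteq[0,1]^5$ of surviving values, initially the whole cube. Define
$$\Phi(G)=\max_{q\in\mathbb R^5,\ \sigma>0}\frac{\operatorname{Vol}(G\cap\mathcal B_\sigma(q))}{\sigma^4}.$$
The ratio is continuous, is at most $\min(6\sigma,\sigma^{-4})$, and vanishes for balls that miss the cube. So the maximum is attained. Initially $\Phi(G)\ge1/16$. The adversary stays with this block as long as $\Phi(G)\ge2^{-J}$.

On receiving a candidate, it takes a maximizing ball $\mathcal B_\sigma(q)$. Necessarily $\sigma\ge2^{-J}/6$. Let $G'=G\cap\mathcal B_\sigma(q)$. By maximality, the uniform distribution on $G'$, rescaled to the unit ball, satisfies the hypothesis of Lemma 5. With $e$ from that lemma and $\bar p$ denoting the current block of $p$, put
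$$w(p)=\frac J{20}\Big(10+\frac{e\cdot(\bar p-q)}\sigma\Big).$$
On $G'$, the function $w$ takes values in $[0,J]$ and has density at most $40/J$. Also $\|w\|_1=O(J2^J)$.

*Path.* Define the affine functions
$$s_{-1}=\gamma,\qquad s_j=\gamma2^j(w-j+2)\quad(0\le j\le J+4).$$
We have $\|s_j-\gamma\|_1=O(\gamma J4^J)\le\gamma8^J$. By (11), every $y(s_j)$ lies in $[1/2,3/2]^r$.

Join these points in order by line segments, each traversed in unit time. Taking coordinatewise square roots gives a piecewise smooth path $x(\tau)$ in $S$ that starts at $\mathbf 1\in I$. Along it, $y=g(x)$ satisfies $\|y\|\le\frac32\sqrt r$ and $\|\dot y\|\le\sqrt r$. Moving $c$ by $\delta$ thus changes both $V_c$ and $\dot V_c$ by less than $\gamma$.

Let $\bar p\in G'$. Eq. (10) gives the following.

- On the first segment, $\dot V_{c(p)}=-\gamma(w+1)\le-\gamma$.
- On the segment from $s_j$ to $s_{j+1}$ with $j\ge0$, we have $\dot V_{c(p)}=-\gamma2^j(w-j)$. This is at most $-\gamma$ if $w\ge j+1$.
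- On the same segment, if $w\le j-3$, then $s_j,s_{j+1}\le-\gamma$. So $V_{c(p)}\ge1+\gamma$ throughout.

Hence, at any time other than a breakpoint, $c(p)$ tolerates $(x(\tau),\dot x(\tau))$ unless $w(p)$ lies in one interval of length $4$. The exceptions form at most a $160/J$ fraction of $G'$. On the last segment we have $j=J+3$, so every such $c(p)$ tolerates every velocity.

*Counterexample.* Let the candidate $V$ satisfy (R1)–(R3). Then $V<1$ at the start of the path.

If $V<1$ along the whole path, the adversary picks a fresh state on the last segment and assigns it velocity $0$.

Otherwise, consider the path up to the first time at which $V=1$. The function $V(x(\tau))$ is Lipschitz and has a positive total increase there. Its derivative is therefore positive on a set of positive measure. Each segment is injective, so this set contains a time that is not a breakpoint and whose state is fresh. The adversary assigns the velocity $\dot x(\tau)$ to that state. Then
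$$V^\circ(x(\tau);\dot x(\tau))\ge\tfrac{d}{d\tau}V(x(\tau))>0 .$$

In both cases (R4) fails. The adversary replaces $G$ by $G'$ with the exceptional slab removed. This imposes no condition on the other blocks.

*Count.* Evaluating the ratio on the same ball shows that the new potential is at least $1-160/J$ times the old one. It takes $\Omega(J^2)$ submissions to bring $\Phi$ from $1/16$ below $2^{-J}$, and $G$ is still nonempty afterwards. Over all blocks, the adversary rejects $\Omega(rJ^2)$ candidates.

Finally, choose a surviving value in each block. The resulting $c(p)$ tolerates every assigned pair, and Lemma 4 supplies the plant. ∎

By Theorems 1 and 4, for every fixed $r\ge6$ and $\Delta=1$, the optimal worst-case number of iterations of a black-box learner is $\Theta(\log^2(1/\delta))$ as $\delta\to0$.

## 7 Related Work

**Counterexample-Guided Lyapunov Synthesis.** The closest work is [1], from which we take the learner–verifier–demonstrator loop and the notion of robustness. Chen et al. [9] prove termination for hybrid systems using analytic centers and a convex set of valid coefficients. Berger and Sankaranarayanan [10] learn polyhedral Lyapunov functions, Masti et al. [11] treat uncertain linear systems, and Hsieh et al. [12] treat black-box dynamics. In these works, the domain of the decrease condition is specified independently of the unknown function.

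**Regions of Attraction.** Requiring decrease only on the candidate's own sublevel set is classical. In sum-of-squares programming it leads to bilinear problems, which are usually attacked by local methods [13, 14]. Yang et al. [15] use this formulation in counterexample-guided training of neural certificates, and they explain why a prescribed region is conservative. We know of no earlier learner for this formulation whose iteration bound is polynomial in $r$ and $\log(\Delta/\delta)$.

**Invariant Inference.** Our disjunctive observations resemble the implication counterexamples of Garg et al. [16]. Feldman et al. prove exponential query lower bounds for propositional invariants [17], and positive results under an additional "fence" condition [18].

**Learning from Unreliable Feedback.** Corruption-robust search methods such as [19] have bounds that grow with the total corruption. Here there is no corruption budget. We use instead that misleading demonstrations occur only outside the target's sublevel set.

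**Committees and Robust Ellipsoids.** Removing a fixed fraction of the surviving hypotheses is the principle of the halving algorithm [20]. Sampling the voters with an NP oracle is due to Bshouty et al. [21]. The objective (2) is a smoothed relative of Rousseeuw's minimum volume ellipsoid estimator [22]. Trading discarded points against a determinant of bounded logarithmic range is the idea behind outlier removal, as developed by Dunagan and Vempala [23]. Our contribution is to apply such an objective to the state-dependent points $c_i/(1-V_{c_i}(x))$ and to show that its optimal value yields a Lyapunov function.

## 8 Discussion and Future Work

**Running Time.** The learner of [1] solves one convex program per iteration. Ours samples from a nonconvex set, and we do not know how to do this in polynomial time without an oracle. We have not implemented the method, and the constants have not been optimized.

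**Dependence on the Template Size.** When $\delta/\Delta\le r^{-3}$, our upper and lower bounds differ by a factor of order $r$. Closing this gap is open.

**Structured Plants.** The lower bounds concern deterministic learners and smooth plants accessed as black boxes. They do not exclude faster methods that use the coefficients of a polynomial plant.

**Relaxed Verifiers.** We assume an exact verifier. A counterpart of the semidefinite relaxation of [1, Section 5] for condition (9) remains to be found.

## 9 Conclusion

A demonstrator need not be compatible with a template function on a region known in advance. Robust compatibility on that function's own sublevel set suffices to learn a regional CLF in $O(r^2\log^2(2r\Delta/\delta))$ iterations. For deterministic black-box learners, a polylogarithmic dependence on $1/\delta$ requires candidates outside the template, and the squared logarithm cannot be improved.

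## References

1. H. Ravanbakhsh, S. Sankaranarayanan. Learning control Lyapunov functions from counterexamples and demonstrations. *Autonomous Robots* 43 (2019). arXiv:1804.05285.
2. Z. Artstein. Stabilization with relaxed controls. *Nonlinear Analysis* 7 (1983).
3. E. D. Sontag. A Lyapunov-like characterization of asymptotic controllability. *SIAM J. Control Optim.* 21 (1983).
4. F. H. Clarke. Generalized gradients and applications. *Trans. Amer. Math. Soc.* 205 (1975).
5. Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62 (2001).
6. S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45 (2011).
7. M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation* 163 (2000).
8. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *J. Symbolic Comput.* 13 (1992).
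9. S. Chen, M. Fazlyab, M. Morari, G. J. Pappas, V. M. Preciado. Learning Lyapunov functions for hybrid systems. arXiv:2012.12015.
10. G. O. Berger, S. Sankaranarayanan. Learning fixed-complexity polyhedral Lyapunov functions from counterexamples. arXiv:2204.06693.
11. D. Masti, F. Fabiani, G. Gnecco, A. Bemporad. Counter-example guided inductive synthesis of control Lyapunov functions for uncertain systems. arXiv:2303.10024.
12. C. Hsieh, M. Waga, K. Suenaga. Certifying Lyapunov stability of black-box nonlinear systems via counterexample guided synthesis. arXiv:2503.00431.
13. W. Tan, A. Packard. Stability region analysis using polynomial and composite polynomial Lyapunov functions and sum-of-squares programming. *IEEE Trans. Automat. Control* 53 (2008).
14. J. Olucak, T. Cunis. On the practical implementation of a sequential quadratic programming algorithm for nonconvex sum-of-squares problems. arXiv:2602.02394.
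15. L. Yang, H. Dai, Z. Shi, C.-J. Hsieh, R. Tedrake, H. Zhang. Lyapunov-stable neural control for state and output feedback: a novel formulation. ICML 2024. arXiv:2404.07956.
16. P. Garg, C. Löding, P. Madhusudan, D. Neider. ICE: a robust framework for learning invariants. CAV 2014.
17. Y. M. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. arXiv:1910.12256.
18. Y. M. Y. Feldman, M. Sagiv, S. Shoham, J. R. Wilcox. Learning the boundary of inductive invariants. arXiv:2008.09909.
19. R. Paes Leme, C. Podimata, J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.
20. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2 (1988).
21. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.* 52 (1996).
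22. P. J. Rousseeuw. Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Reidel, 1985.
23. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68 (2004).
24. P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.
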